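# One short proof for the input-space and feature-space Poincaré bounds in diffeomorphism-based feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verdière, Prieur and Zahm learn a feature map $g$, made of the leading coordinates of a diffeomorphism, by minimizing one of two gradient-based losses. Their main result states that each loss vanishes exactly when the model factors through $g$, and that each loss controls the reconstruction error up to a Poincaré constant. We give a simpler proof, for vector-valued models, with the same hypotheses and the same constants. Both losses measure the Jacobian of the model multiplied on the right by a matrix, and the two matrices have the same range. The whole statement then follows from one chain of equivalences and one integration. The same observation reduces the comparison between the two losses to two matrix identities.

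**Keywords:** nonlinear dimension reduction, feature learning, Poincaré inequality, level sets, diffeomorphisms.

## 1 Introduction

A function $u$ of many variables is much easier to approximate when it is close to a composition $f\circ g$ in which the *feature map* $g$ has few components. The quality of $g$ is hard to assess directly, since this requires finding the best *profile function* $f$. Gradient-based methods minimize instead an upper bound on the error in which $f$ does not appear.

For linear features, such a bound is obtained by integrating a Poincaré inequality over the level sets of $g$ (Constantine et al., 2014; Zahm et al., 2020; Teixeira Parente et al., 2020). Bigoni et al. (2022) carried this argument over to nonlinear features. In a separate line of work, Zhang et al. (2019) and Gruber et al. (2021) took $g$ to be part of a diffeomorphism $\varphi$ and penalized the derivatives of $u$ along the remaining coordinates. Verdière et al. (2025) brought the two approaches together. They proved an exact recovery criterion and an error bound in input space (their Proposition 2), proved both again in feature space (their Proposition 4), and stated the vector-valued version that contains the two (their Proposition 10). Nouy and Pasco (2025, Section 2.2.3) observed that the feature-space bound is the input-space bound applied to $u\circ\varphi^{-1}$. The later work of Pasco and Nouy (2026) quotes the bound from Bigoni et al. (2022).

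In this paper we prove all of Proposition 10 of Verdière et al. (2025) by a single argument that starts from the definitions. The earlier input-space proofs ask whether the gradient of $u$ lies in the space *normal* to the level sets of $g$. We express both losses through the *tangent* space, where they differ only by the choice of a spanning family. The separate treatment of the two spaces then disappears, together with the decomposition of the gradient and the separate proofs of the converse implications. The published proof is already elementary, and our contribution is to remove these steps from it. We keep the integration over level sets, which is due to the authors cited above.

Section 2 sets up the problem and rewrites the two losses. Section 3 states the result and compares its proof with earlier ones. Section 4 contains two complements that the main proof does not use. The proofs are in the appendices.

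## 2 Problem statement and approach

Let $\mathcal X\subseteq\mathbb R^d$ be open. Let $\mathbf X$ be an $\mathcal X$-valued random vector with a density and with full support, so that every nonempty open subset of $\mathcal X$ has positive probability. Let $\mathcal D$ be a set of $\mathcal C^1$-diffeomorphisms from $\mathcal X$ onto $\mathbb R^d$, and let $m\le d$. We split each $\varphi\in\mathcal D$ as $\varphi=(g,\varphi_\perp)$, where $g$ has $m$ components, and we call $\mathcal G_m$ the set of the resulting maps $g$.

Throughout, $\nabla$ denotes the Jacobian, so the gradient of a scalar function is a row vector. For $u\in\mathcal C^1(\mathcal X;\mathbb R^q)$, the reconstruction error and the two losses are the following elements of $[0,+\infty]$:

$$
\mathcal E(g)=\inf_{f:\mathbb R^m\to\mathbb R^q\ \text{measurable}}\mathbb E\big[\|u(\mathbf X)-f\circ g(\mathbf X)\|^2\big],\tag{1}
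$$

$$
\mathcal J^{\rm IS}_m(g)=\mathbb E\big[\|\nabla u(\mathbf X)^\top-\Pi_{\operatorname{range}(\nabla g(\mathbf X)^\top)}\nabla u(\mathbf X)^\top\|_F^2\big],\tag{2}
$$

$$
\mathcal J^{\rm FS}_m(\varphi)=\mathbb E\big[\|U_\perp^\top\nabla\varphi(\mathbf X)^{-\top}\nabla u(\mathbf X)^\top\|_F^2\big].\tag{3}
$$

Here $\Pi_V$ is the orthogonal projector onto $V$, $\|\cdot\|_F$ is the Frobenius norm, and $U_\perp$ consists of the last $d-m$ columns of $I_d$. If $m=d$, this matrix is empty and its range is $\{0\}$.

**Definition 1 (Poincaré constant)** *Let $\mathbf Y$ take its values in a $\mathcal C^1$ submanifold $\mathcal M$ of the Euclidean space $\mathbb R^d$. We write $\mathbb C(\mathbf Y)$ for the least $C\geq 0$ such that*

$$
\operatorname{Var}(h(\mathbf Y))\le C\,\mathbb E\big[\|\nabla_{\mathcal M}h(\mathbf Y)\|^2\big]\qquad\text{for all }h\in\mathcal C^1(\mathcal M;\mathbb R),\tag{4}
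$$

*and $\mathbb C(\mathbf Y)=+\infty$ if there is none. The gradient $\nabla_{\mathcal M}h$ is the tangent vector that represents the differential of $h$. A non-integrable variable has variance $+\infty$.*

The constants of Verdière et al. (2025) are

$$
\mathbb C^{\rm IS}(\mathbf X|\mathcal G_m)=\sup_{g\in\mathcal G_m}\sup_{z\in\mathbb R^m}\mathbb C(\mathbf X\,|\,g(\mathbf X)=z),\qquad
\mathbb C^{\rm FS}_m(\mathbf X|\mathcal D)=\sup_{\varphi\in\mathcal D}\sup_{z\in\mathbb R^m}\mathbb C(\varphi(\mathbf X)\,|\,g(\mathbf X)=z).
$$

The underlying manifolds are, respectively, the level set $\mathcal M_z=g^{-1}(z)$ and its image $\varphi(\mathcal M_z)=\{z\}\times\mathbb R^{d-m}$.

We write $\mathbb E_z$ and $\operatorname{Var}_z$ for the expectation and variance given $g(\mathbf X)=z$, and $\nu$ for the law of $g(\mathbf X)$. By the definition of conditional laws, for every Borel $F\ge0$ the map $z\mapsto\mathbb E_z[F(\mathbf X)]$ is measurable and

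$$
\mathbb E[F(\mathbf X)]=\int\mathbb E_z[F(\mathbf X)]\,\nu(\mathrm dz).\tag{5}
$$

Our approach starts by transposing the matrices in (2) and (3). With

$$
P(x)=\Pi_{\ker\nabla g(x)}=I_d-\Pi_{\operatorname{range}(\nabla g(x)^\top)},\qquad B(x)=\nabla\varphi(x)^{-1}U_\perp,
$$

both losses take the form

$$
\mathcal J=\mathbb E\big[\|\nabla u(\mathbf X)A(\mathbf X)\|_F^2\big],\tag{6}
$$

where $A=P$ in input space and $A=B$ in feature space. As the first step of Appendix A shows, $P(x)$ and $B(x)$ have the same range, so the two cases can be handled together.

## 3 Exact recovery and error bounds in both spaces

### 3.1 Main result

The following statement contains Propositions 2, 4 and 10 of Verdière et al. (2025). Appendix A gives the complete proof.

**Proposition 2** *Let $u\in\mathcal C^1(\mathcal X;\mathbb R^q)$ and $\varphi=(g,\varphi_\perp)\in\mathcal D$.*

*(i) The following are equivalent: $\mathcal J^{\rm IS}_m(g)=0$; $\ \mathcal J^{\rm FS}_m(\varphi)=0$; $\ u=f\circ g$ for some $f\in\mathcal C^1(\mathbb R^m;\mathbb R^q)$.*

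*(ii) Each of the bounds*

$$
\mathcal E(g)\le\mathbb C^{\rm IS}(\mathbf X|\mathcal G_m)\,\mathcal J^{\rm IS}_m(g),\qquad
\mathcal E(g)\le\mathbb C^{\rm FS}_m(\mathbf X|\mathcal D)\,\mathcal J^{\rm FS}_m(\varphi)\tag{7}
$$

*holds whenever its constant is finite.*

An infinite constant needs no further argument. The bound is then trivial if the loss is positive, and (i) gives $\mathcal E(g)=0$ if the loss is zero. The statement on the augmented input space is Proposition 2 itself, applied to the input $(\mathbf X,\boldsymbol\Xi)$ and the model $(x,\xi)\mapsto u(x)$.

**Remark 3** *No integrability of $u(\mathbf X)$ is assumed, and the convention on infinite variances does not strengthen the hypothesis. Indeed, suppose that (4) is known only for bounded functions, and let $\mathbf Y'$ be an independent copy of $\mathbf Y$. For $h_n=n\arctan(h/n)$ we get*

$$
\tfrac12\mathbb E[(h_n(\mathbf Y)-h_n(\mathbf Y'))^2]\le C\,\mathbb E[\|\nabla_{\mathcal M}h(\mathbf Y)\|^2],
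$$

*and Fatou's lemma gives (4) for $h$.*

### 3.2 Connection with earlier proofs

Table 1 lists the steps that the present argument removes.

| Step | Verdière et al. (2025) | Appendix A |
|---|---|---|
| Recovery criterion | Four implications, proved separately | One chain of equivalences |
| Passage from input to feature space | Block decomposition of $\nabla u$ and a direct sum of two row spaces | $P$ and $B$ have the same range |
| Tangent space of $\mathcal M_z$ | Quoted from the theory of regular level sets | That same range |
| Error bounds | Optimality of the conditional expectation, then one computation per space | One trial profile and one integration |
| Vector-valued models | Reduction to $q$ scalar minimization problems | Covered by the same lines |

Table 1: The steps of the two proofs.

The observation of Nouy and Pasco (2025) also avoids computing the bound twice, but it does not address the recovery criterion. Bigoni et al. (2022, Propositions 2.3 and 2.7) prove that a vanishing input-space loss implies a factorization, for a wider class of feature maps. Their proof uses paths in the level sets and an eigenvalue argument for the continuity of the projector, and it does not assert that $f$ is $\mathcal C^1$. We do not need the continuity of $P$.

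Three ingredients of Appendix A are borrowed. The interpretation of $\nabla u\,B$ as a derivative along the inactive coordinates is that of Zhang et al. (2019) and Gruber et al. (2021). The exact profile $u\circ\varphi^{-1}(\cdot,0)$ is the one used by Verdière et al. (2025). The final integration follows Bigoni et al. (2022, Proposition 2.9), with the sum over components of Zahm et al. (2020).

**Remark 4** *The proof of (i) works for every measurable matrix field $A$ with $\operatorname{range}A=\ker\nabla g$. Normalizing the columns of $B$ does not change its range. Hence (i) also holds for the level-set loss of Zhang et al. (2019), taken with unit weights on the inactive coordinates and without its determinant penalty.*

## 4 Comparison of the losses and localization of the bounds

The next inequalities appear for $q=1$ in Proposition 6 of Verdière et al. (2025), where they are derived from a point-dependent scalar product and its projectors. With the form (6), two matrix identities suffice, see Appendix B.

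**Proposition 5** *In the setting of Proposition 2, each of the inequalities*

$$
\mathcal J^{\rm FS}_m(\varphi)\le\operatorname{Lip}(\varphi^{-1})^2\,\mathcal J^{\rm IS}_m(g),\qquad
\mathcal J^{\rm IS}_m(g)\le\operatorname{Lip}(\varphi)^2\,\mathcal J^{\rm FS}_m(\varphi)
$$

*holds whenever its Lipschitz constant is finite.*

The only analytic estimate in Appendix A is the Poincaré inequality on each level set. This estimate is in turn implied by a bound of the form (7), so the proof does not pass through a stronger statement than it needs. We verify this in Appendix C by a standard localization argument.

**Proposition 6** *Fix $\varphi\in\mathcal D$, $A\in\{P,B\}$ and $0\le C<+\infty$, and let $\mathcal J$ be as in (6). Assume that $\mathcal E(g)\le C\mathcal J$ for every model in $\mathcal C^1(\mathcal X;\mathbb R)$. Then every such model $u$ with finite loss satisfies*

$$
\operatorname{Var}_z(u(\mathbf X))\le C\,\mathbb E_z\big[\|\nabla u(\mathbf X)A(\mathbf X)\|^2\big]\qquad\text{for }\nu\text{-almost every }z.
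$$

## 5 Conclusion

The input-space and feature-space losses measure the derivative of the model on the same tangent space, using two different spanning families. This fact gives both recovery criteria and both error bounds in one argument, and it also explains how the losses compare. As in the original result, the Poincaré constants enter as hypotheses. Estimating them for practical classes of diffeomorphisms is a separate problem, which we have not addressed.

## References

D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Information and Inference*, 11(4):1597–1639, 2022.

P. G. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM Journal on Scientific Computing*, 36(4):A1500–A1524, 2014.

A. Gruber, M. Gunzburger, L. Ju, Y. Teng, and Z. Wang. Nonlinear level set learning for function approximation on sparse data with applications to parametric differential equations. arXiv:2104.14072, 2021.

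A. Nouy and A. Pasco. Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces. arXiv:2505.01807, 2025.

A. Pasco and A. Nouy. Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates. arXiv:2602.01143, 2026.

M. Teixeira Parente, J. Wallin, and B. Wohlmuth. Generalized bounds for active subspaces. *Electronic Journal of Statistics*, 14(1):917–943, 2020.

R. Verdière, C. Prieur, and O. Zahm. Diffeomorphism-based feature learning using Poincaré inequalities on augmented input space. *Journal of Machine Learning Research*, 26(139):1–31, 2025. Statement numbers refer to the preprint version.

O. Zahm, P. G. Constantine, C. Prieur, and Y. M. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM Journal on Scientific Computing*, 42(1):A534–A558, 2020.

G. Zhang, J. Zhang, and J. Hinkle. Learning nonlinear level sets for dimensionality reduction in function approximation. *Advances in Neural Information Processing Systems*, 32, 2019.

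## Appendix A. Proof of Proposition 2

Let $A$ be $P$ or $B$, and let $\mathcal J$ and $C$ be the corresponding loss and constant. We have $\nabla g(x)w=0$ exactly when $\nabla\varphi(x)w\in\operatorname{range}U_\perp$. Therefore

$$
\operatorname{range}P(x)=\ker\nabla g(x)=\operatorname{range}B(x).\tag{8}
$$

At $(z,y)=\varphi(x)$, the matrix $B(x)$ is the Jacobian of the parametrization $y\mapsto\varphi^{-1}(z,y)$ of $\mathcal M_z$. So the space (8) is the tangent space of $\mathcal M_z$ at $x$, and $v=u\circ\varphi^{-1}$ satisfies

$$
\nabla_yv(\varphi(x))=\nabla u(x)B(x).\tag{9}
$$

**(i)** By (8), the products $\nabla u\,A$ and $\nabla u\,B$ vanish at the same points. Hence

$$
\mathcal J=0
\iff\nabla u(\mathbf X)B(\mathbf X)=0\ \text{a.s.}
\iff\nabla_yv\equiv0\ \text{on }\mathbb R^d
\iff v(z,y)=v(z,0)\ \text{for all }z,y.
$$

The middle equivalence uses (9), continuity and the full support of $\mathbf X$. The last condition says exactly that $u=f\circ g$ for some $f$. This $f$ is necessarily $v(\cdot,0)$, which is $\mathcal C^1$.

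**(ii)** Since $P(x)$ projects onto the tangent space, the gradient of $u_i$ along $\mathcal M_z$ at $x$ is $\nabla u_i(x)P(x)$. By (9), the gradient of $v_i$ along $\varphi(\mathcal M_z)$ at $\varphi(x)$ is $(0,\nabla u_i(x)B(x))$. As $u_i(\mathbf X)=v_i(\varphi(\mathbf X))$, inequality (4) reads in both cases

$$
\operatorname{Var}_z(u_i(\mathbf X))\le C\,\mathbb E_z\big[\|\nabla u_i(\mathbf X)A(\mathbf X)\|^2\big].
$$

In (1), take the measurable profile $f_i(z)=\mathbb E_z[u_i(\mathbf X)]$, set to $0$ where $\mathbb E_z|u_i(\mathbf X)|=+\infty$. Then $\mathbb E_z[(u_i(\mathbf X)-f_i(z))^2]=\operatorname{Var}_z(u_i(\mathbf X))$ in $[0,+\infty]$, and (5) gives

$$
\mathcal E(g)\le\int\sum_{i=1}^q\operatorname{Var}_z(u_i(\mathbf X))\,\nu(\mathrm dz)
\le C\int\mathbb E_z\big[\|\nabla u(\mathbf X)A(\mathbf X)\|_F^2\big]\,\nu(\mathrm dz)=C\mathcal J.\qquad\blacksquare
$$

## Appendix B. Proof of Proposition 5

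By (8) we have $B=PB$. Since $\nabla g\,P=0$, we have $\nabla\varphi\,P=U_\perp\nabla\varphi_\perp P$, that is, $P=B\,\nabla\varphi_\perp P$. Thus, at every point,

$$
\nabla u\,B=(\nabla u\,P)\,B,\qquad\nabla u\,P=(\nabla u\,B)\,\nabla\varphi_\perp P.
$$

Moreover $\|B\|_{\rm op}\le\operatorname{Lip}(\varphi^{-1})$ and $\|\nabla\varphi_\perp P\|_{\rm op}\le\operatorname{Lip}(\varphi)$. Apply $\|MN\|_F\le\|M\|_F\|N\|_{\rm op}$ to both identities, square, and take expectations. $\blacksquare$

## Appendix C. Proof of Proposition 6

Set $V(z)=\operatorname{Var}_z(u(\mathbf X))$ and $D(z)=\mathbb E_z[\|\nabla u(\mathbf X)A(\mathbf X)\|^2]$. For every scalar model $w$ and every $c\in\mathbb R$ we have $\mathbb E_z[(w(\mathbf X)-c)^2]\ge\operatorname{Var}_z(w(\mathbf X))$. By (5), the assumption therefore implies

$$
\int\operatorname{Var}_z(w(\mathbf X))\,\nu(\mathrm dz)\le C\,\mathbb E\big[\|\nabla w(\mathbf X)A(\mathbf X)\|^2\big].\tag{10}
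$$

The function $D$ is $\nu$-integrable because the loss of $u$ is finite. Taking $w=u$ in (10) shows that $V$ is integrable too.

Now take $w=(\chi\circ g)\,u$ with $\chi\in\mathcal C^1(\mathbb R^m;[0,1])$. Since $\nabla g\,A=0$, we have $\nabla w\,A=(\chi\circ g)\nabla u\,A$, and (10) becomes

$$
\int\chi^2\,(CD-V)\,\mathrm d\nu\ge0.
$$

Let $\chi$ converge pointwise to the indicator of a compact set $K$. Dominated convergence gives $\int_K(CD-V)\,\mathrm d\nu\ge0$. As $K$ is arbitrary and $\nu$ is inner regular, $V\le CD$ holds $\nu$-almost everywhere. $\blacksquare$
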